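# A short convergence proof for adaptive proximal gradient algorithms in multiobjective composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoai, Khanh and Yao recently introduced two adaptive proximal gradient algorithms for multiobjective problems in which each objective is a function with globally Lipschitz gradient plus a proper, closed, convex function. We give a short, self-contained proof of their convergence theorems. When the smooth terms are Quacavex, the objectives are nonincreasing from a finite iteration onward and every cluster point is Pareto stationary. If some objective is also bounded below, the shortest of the first $K$ steps has length $\mathcal O(1/\sqrt K)$. Stationarity follows by comparing the optimal value of the subproblem with its value at an arbitrary point, without subgradients, multipliers or continuity of the proximal gradient map. For convex smooth terms, under the usual completeness condition on the objective values, one more term in the same comparison gives convergence to a weakly Pareto optimal point, with objective gap $\mathcal O(1/K)$. If these terms are also strongly convex, the limit is Pareto optimal and the convergence is eventually Q-linear.

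*Keywords:* multiobjective composite optimization, proximal gradient method, adaptive stepsize, Pareto stationarity

## 1. Introduction

Robust optimization and feature selection lead to problems with several objectives, each having a smooth part and a nonsmooth part [1, 2]. Such a problem has the form

$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j=G_j+H_j. \tag{P}$$

The following assumption is in force throughout.

**Assumption 1.** For $j=1,\dots,m$:

(i) $G_j:\mathbb R^n\to\mathbb R$ is differentiable and $\nabla G_j$ is globally $L_j$-Lipschitz, with $L_j>0$;

(ii) $H_j:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.

The proximal gradient method for (P) is due to Tanabe et al. [2], who obtained its rates in [3]. Building on [4, 5], Hoai et al. [1] proposed the variants AMPG1 and AMPG2, which use neither a line search nor the constants $L_j$. Their main result [1, Theorem 4.4] covers a class of nonconvex problems, and [1, Theorems 5.4 and 6.2] refine it under convexity and strong convexity.

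The proof in [1], the only one we know for these algorithms, has several stages. A logarithmic series shows that the stepsizes converge, and a contradiction argument then shows that they are reduced only finitely often. Stationarity of cluster points is deduced from summability of the squared steps and three imported properties of the proximal gradient map: the description of its fixed points, the monotonicity of its residual in the stepsize, and its continuity. The convex case uses quasi-Fejér sequences. The strongly convex case needs a separate inequality, derived from the subdifferential of a maximum.

Shorter versions of some of these steps are known for other stepsize rules. Unsuccessful iterations are counted directly by Lan et al. [6], and by Jiang [7] for smooth multiobjective problems, although [7] still treats cluster points by continuity. The basic inequality of [3, Lemma 5.2] allows curvature of either sign but uses multipliers. For convex objectives, Miyazaki et al. [8, Lemma 3.2] and Huang [9, Theorem 4.1] prove such an inequality without multipliers. Those two results do not address cluster points of nonconvex problems.

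**Main contributions:** We prove the three theorems of [1] with no additional hypotheses and no loss in the constants. The main simplification is in the nonconvex case. After the last stepsize reduction, every cluster point $\bar x$ satisfies

$$\min_j\{F_j(\bar x)-F_j(u)\}\le\min_j\{F_j(x^{k+1})-F_j(u)\}\le C\|u-x^k\|^2\qquad\text{for all }u\in\operatorname{dom}F,$$

with $C$ independent of $k$ and $u$. The left side does not depend on $k$, so only a squared distance has to pass to the limit. Stationarity follows at once, without summability or any of the three properties above. This also removes a real obstacle, because the continuity property can fail under Assumption 1 (Example 4.4). The two convex theorems follow by keeping one more term in the same estimate. Remarks 4.3 and 6.2 specify the range of iterations on which two statements of [1] hold.

The comparison adapts the classical scalar argument for majorization-minimization methods; see Razaviyayn et al. [10]. For $m=1$ its conclusion is proximal stationarity, studied for proximal gradient methods by Kume and Yamada [11]. Our count of stepsize reductions follows the pattern of [6, 7], Lemma 5.1 is the argument of [8, 9] with a curvature parameter, and the Fejér argument in Theorem 5.2 is standard (see, e.g., [12]).

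**Organization of the paper:** Section 2 fixes the notation. Section 3 recalls the algorithms and analyzes their stepsizes. Sections 4, 5 and 6 treat the nonconvex, convex and strongly convex cases, and Section 7 concludes.

## 2. Preliminaries

Inequalities between vectors are componentwise. We write $\operatorname{dom}F=\bigcap_j\operatorname{dom}H_j$ and $L=\max_jL_j$. Difference quotients of a convex function are monotone. Hence, for $x\in\operatorname{dom}F$, the directional derivative

$$F_j'(x;d)=\lim_{s\searrow0}\frac{F_j(x+sd)-F_j(x)}{s}$$

exists in $[-\infty,+\infty]$.

**Definition 2.1.** A point $x\in\operatorname{dom}F$ is

(i) *Pareto optimal* if $F(u)\le F(x)$ implies $F(u)=F(x)$;

(ii) *weakly Pareto optimal* if no $u$ satisfies $F(u)<F(x)$;

(iii) *Pareto stationary* if $\max_jF_j'(x;d)\ge0$ for every $d\in\mathbb R^n$.

As in [3], we compare two points $x,u\in\operatorname{dom}F$ through the gap

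$$\Delta(x,u):=\min_j\{F_j(x)-F_j(u)\}.$$

For any $a\in\mathbb R$,

$$F_j(y)\le F_j(x)+a\ \text{ for all }j\quad\Longrightarrow\quad\Delta(y,u)\le\Delta(x,u)+a. \tag{2.1}$$

**Lemma 2.2.** *Let $x\in\operatorname{dom}F$ and $C\in\mathbb R$. If $\Delta(x,u)\le C\|u-x\|^2$ for all $u\in\operatorname{dom}F$, then $x$ is Pareto stationary.*

*Proof.* For $s>0$ and $d\in\mathbb R^n$, the choice $u=x+sd$ gives

$$\max_j\frac{F_j(x+sd)-F_j(x)}{s}\ge-Cs\|d\|^2.$$

This also holds when $x+sd\notin\operatorname{dom}F$, since the left side is then $+\infty$. Let $s\searrow0$. □

For $x\in\operatorname{dom}F$ and $t>0$, the subproblem of [2] minimizes

$$\varphi_{x,t}(u):=\max_j\{\langle\nabla G_j(x),u-x\rangle+H_j(u)-H_j(x)\}+\frac1{2t}\|u-x\|^2. \tag{2.2}$$

This function is closed and strongly convex, and $\varphi_{x,t}(x)=0$. It therefore has a unique minimizer $\rho(x,t)\in\operatorname{dom}F$, and its minimum value $\theta(x,t)$ is nonpositive.

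Let $\mu\in\mathbb R$ be any number such that

$$G_j(u)\ge G_j(x)+\langle\nabla G_j(x),u-x\rangle+\frac\mu2\|u-x\|^2\qquad\text{for all }x,u,j. \tag{2.3}$$

The Lipschitz condition always permits $\mu=-L$. Convexity of the $G_j$ permits $\mu=0$, and strong convexity with moduli $\mu_j$ permits $\mu=\min_j\mu_j$.

By (2.3), the $j$th entry of the maximum in (2.2) is at most $F_j(u)-F_j(x)-\frac\mu2\|u-x\|^2$. Thus

$$\Delta(x,u)+\varphi_{x,t}(u)\le\frac{1-\mu t}{2t}\|u-x\|^2\qquad\text{for all }x,u\in\operatorname{dom}F. \tag{2.4}$$

## 3. The adaptive proximal gradient algorithms and their stepsizes

The algorithms of [1] measure curvature by one of

$$B_1(x,y)=\max_j|\langle\nabla G_j(x)-\nabla G_j(y),x-y\rangle|,\qquad B_2(x,y)=\max_j\|\nabla G_j(x)-\nabla G_j(y)\|\,\|x-y\|.$$

The Cauchy–Schwarz inequality and Assumption 1 give $B_1(x,y)\le B_2(x,y)\le L\|x-y\|^2$.

**Algorithm 3.1 (AMPG$\ell$, [1]).**

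**Step 0.** Fix $\ell\in\{1,2\}$, $x^0\in\operatorname{dom}F$, $t_0>0$, $0<c_1<c_0<\frac12$, and numbers $\varepsilon_k>0$ with $E:=\sum_k\varepsilon_k<\infty$. Set $k=0$.

**Step 1.** Compute $x^{k+1}=\rho(x^k,t_k)$. Put $d^k=x^{k+1}-x^k$ and $b_k=B_\ell(x^{k+1},x^k)$.

**Step 2.** Set

$$t_{k+1}=\begin{cases}c_1\|d^k\|^2/b_k&\text{if }t_kb_k>c_0\|d^k\|^2\quad\text{(a reduction)},\\(1+\varepsilon_k)t_k&\text{otherwise.}\end{cases}$$

Increase $k$ by one and return to Step 1.

We omit the stopping test, which only truncates the sequence. We abbreviate $\varphi_k=\varphi_{x^k,t_k}$ and $\theta_k=\theta(x^k,t_k)=\varphi_k(x^{k+1})$.

**Lemma 3.1.** *All stepsizes satisfy $t_k\ge t_{\min}:=\min\{t_0,c_1/L\}$, and there is an index $\hat k$ such that*

$$t_kb_k\le c_0\|d^k\|^2\qquad\text{for all }k\ge\hat k. \tag{3.1}$$

*The sequence $\{t_k\}_{k\ge\hat k}$ increases strictly to a finite limit $t^*$.*

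*Proof.* A reduction gives $c_1/L\le t_{k+1}<(c_1/c_0)t_k$. Any other iteration multiplies the stepsize by $1+\varepsilon_k\in(1,e^{\varepsilon_k}]$. If $N_k$ reductions occur before iteration $k$, it follows that

$$t_{\min}\le t_k\le t_0e^E(c_1/c_0)^{N_k}.$$

So $\{N_k\}$ and $\{t_k\}$ are bounded. Any $\hat k$ beyond all the reductions has the stated properties. □

From now on, $\hat k$ is any index satisfying (3.1). This is the defining property of $\hat k_\ell$ in [1].

## 4. Convergence in the nonconvex case

**Assumption 2.** Each $G_j$ is *Quacavex* [1, 5]: for all $u,v\in\operatorname{dom}F$, the function $s\mapsto\langle\nabla G_j(u+s(v-u)),v-u\rangle$ is quasiconvex on $[0,1]$.

This holds in particular for convex, concave and quadratic $G_j$, since the function of $s$ is then monotone.

**Lemma 4.1.** *Under Assumptions 1 and 2, for all $k\ge\hat k$ and all $j$,*

$$F_j(x^{k+1})-F_j(x^k)+\frac{1/2-c_0}{t_k}\|d^k\|^2\le\theta_k\le0. \tag{4.1}$$

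*Consequently $\{F(x^k)\}_{k\ge\hat k}$ is nonincreasing, and every cluster point of $\{x^k\}$ lies in*

$$T:=\{u\in\operatorname{dom}F: F(u)\le F(x^k)\text{ for all }k\ge\hat k\}.$$

*Proof.* Let $D(s)=\langle\nabla G_j(x^k+sd^k),d^k\rangle$, so that $|D(1)-D(0)|\le b_k$. The mean value theorem, quasiconvexity and (3.1) give, for some $\xi\in(0,1)$,

$$G_j(x^{k+1})-G_j(x^k)=D(\xi)\le\max\{D(0),D(1)\}\le D(0)+\frac{c_0}{t_k}\|d^k\|^2.$$

By (2.2),

$$D(0)+H_j(x^{k+1})-H_j(x^k)\le\theta_k-\frac1{2t_k}\|d^k\|^2.$$

Adding the two inequalities proves (4.1). For each $k\ge\hat k$, the closed set $\{u:F(u)\le F(x^k)\}$ contains all later iterates, and hence all cluster points. □

**Theorem 4.2** ([1, Theorem 4.4]). *Under Assumptions 1 and 2, the iterates of AMPG$\ell$, $\ell=1,2$, have the following properties.*

*(i) For $k\ge\hat k$, either $F(x^{k+1})<F(x^k)$ or $x^k$ is Pareto stationary.*

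*(ii) If some $F_{j_0}$ is bounded below, then $\sum_k\|d^k\|^2$ and $\sum_k|\theta_k|$ converge, so $d^k\to0$ and $\theta_k\to0$. With $S=F_{j_0}(x^{\hat k})-\lim_kF_{j_0}(x^k)$, we have for all $K>\hat k$*

$$\min_{\hat k\le k<K}\|d^k\|\le\sqrt{\frac{t^*S}{(1/2-c_0)(K-\hat k)}},\qquad\min_{\hat k\le k<K}|\theta_k|\le\frac S{K-\hat k}.$$

*(iii) Every cluster point of $\{x^k\}$ is Pareto stationary.*

*Proof.* Put $C=\frac12(L+1/t_{\min})$. Let $k\ge\hat k$ and $u\in\operatorname{dom}F$. Using in turn (4.1) with (2.1), the minimality of $\theta_k$, and (2.4) with $\mu=-L$, we obtain

$$\Delta(x^{k+1},u)\le\Delta(x^k,u)+\theta_k\le\Delta(x^k,u)+\varphi_k(u)\le C\|u-x^k\|^2. \tag{4.2}$$

(i) If $d^k\ne0$, every objective decreases strictly by (4.1). If $d^k=0$, then (4.2) is the hypothesis of Lemma 2.2 at $x^k$.

(ii) Summing (4.1) for $j=j_0$ and using $t_k\le t^*$ gives

$$\sum_{k\ge\hat k}\Big(|\theta_k|+\frac{1/2-c_0}{t^*}\|d^k\|^2\Big)\le S<\infty.$$

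Both bounds follow because a minimum is at most an average.

(iii) A cluster point $\bar x$ lies in $T$. Hence, by (4.2),

$$\Delta(\bar x,u)\le\Delta(x^{k+1},u)\le C\|u-x^k\|^2\qquad\text{for all }k\ge\hat k.$$

Letting $x^k\to\bar x$ along a subsequence gives $\Delta(\bar x,u)\le C\|u-\bar x\|^2$. Apply Lemma 2.2. □

**Remark 4.3.** The statement of (i) in [1] gives no range for $k$, while its proof requires $k\ge\hat k$. The restriction cannot be dropped. For $m=n=1$, $G_1(x)=x^2/2$, $H_1=0$ and $t_0=3$, the nonstationary point $x^0=1$ is followed by $x^1=-2$, where the objective is larger. On the other hand, (i) and (iii) do not need the lower bound on $F_{j_0}$ assumed in [1].

The next example is not used in any proof. It shows that the continuity of $\rho(\cdot,t)$, quoted in [1, Lemma 2.4(iii)], is not available at this level of generality.

**Example 4.4.** On $\mathbb R^2$, take $G_1=H_2=0$ and $G_2(u)=-u_2$. Let $H_1(u)=2u_1^2/u_2$ for $u_2>0$, with $H_1(0)=0$ and $H_1=+\infty$ elsewhere. This is the closed perspective of a convex quadratic, so Assumptions 1 and 2 hold, and $F_1\ge0$.

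Since $\varphi_{0,1}\ge0$, we have $\rho(0,1)=0$. For $x=(s,s^2)$ with $0<s\le1$,

$$\varphi_{x,1}(u)\ge-(u_2-s^2)+\tfrac12\|u-x\|^2\ge-\tfrac12.$$

Equality holds throughout at $u=(s,1+s^2)$, because there $H_1(u)-H_1(x)=-2/(1+s^2)\le-1$. Thus $\rho(x,1)=(s,1+s^2)$, which tends to $(0,1)\ne\rho(0,1)$ as $s\searrow0$.

## 5. Convergence in the convex case

**Assumption 3.** (i) Each $G_j$ is convex.

(ii) Whenever $\{y^k\}\subset\operatorname{dom}F$ and $\{F(y^k)\}$ is nonincreasing, some $y\in\operatorname{dom}F$ satisfies $F(y)\le F(y^k)$ for all $k$.

These are Assumptions 3 and 4 of [1]. Part (i) implies Assumption 2, so Lemma 4.1 applies. Part (ii) then gives $T\ne\emptyset$.

**Lemma 5.1.** *Suppose that Assumptions 1 and 2 hold and that $\mu$ satisfies (2.3). For all $k\ge\hat k$ and $u\in\operatorname{dom}F$,*

$$2t_k\Delta(x^{k+1},u)\le2t_k\big(\Delta(x^k,u)+\theta_k\big)\le(1-\mu t_k)\|x^k-u\|^2-\|x^{k+1}-u\|^2. \tag{5.1}$$

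*Proof.* The first inequality is part of (4.2). Since $\varphi_k$ is $1/t_k$-strongly convex, for $0<s<1$ we have

$$\theta_k\le\varphi_k\big((1-s)x^{k+1}+su\big)\le(1-s)\theta_k+s\varphi_k(u)-\frac{s(1-s)}{2t_k}\|x^{k+1}-u\|^2.$$

Subtract $(1-s)\theta_k$, divide by $s$ and let $s\searrow0$. This gives $\theta_k\le\varphi_k(u)-\frac1{2t_k}\|x^{k+1}-u\|^2$. Now apply (2.4). □

**Theorem 5.2** ([1, Theorem 5.4]). *Under Assumptions 1 and 3, the following hold.*

*(i) The sequence $\{x^k\}$ converges to a weakly Pareto optimal point $x^*\in T$.*

*(ii) For every $u\in T$ (in particular $u=x^*$), every $j$ and every $K\ge\hat k$,*

$$\min_i\{F_i(x^K)-F_i(u)\}\le\frac{\|x^{\hat k}-u\|^2+2t^*\big(F_j(x^K)-F_j(x^{K+1})\big)}{2t_{\min}(K-\hat k+1)}=\mathcal O\Big(\frac1K\Big).$$

The bound in [1] follows, since it has the value $F_j(x^{\hat k})\ge F_j(x^K)$ in place of $F_j(x^K)$ in the numerator.

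*Proof.* Fix any $\mu\ge0$ satisfying (2.3), for instance $\mu=0$.

(i) For $u\in T$ the left side of (5.1) is nonnegative, so $\{\|x^k-u\|\}_{k\ge\hat k}$ is nonincreasing. As $T\ne\emptyset$, the iterates are bounded and have a cluster point $x^*$, which lies in $T$. The distances $\|x^k-x^*\|$ are then eventually nonincreasing and tend to zero along a subsequence. Hence $x^k\to x^*$.

Now use $\Delta(x^*,u)\le\Delta(x^{k+1},u)$ in (5.1) and let $k\to\infty$. Since $t_k\to t^*>0$,

$$\Delta(x^*,u)\le-\frac\mu2\|u-x^*\|^2\qquad\text{for all }u\in\operatorname{dom}F. \tag{5.2}$$

In particular, no $u$ satisfies $F(u)<F(x^*)$.

(ii) Sum the inequality between the outer terms of (5.1) over $\hat k\le k<K$, and add its second inequality for $k=K$. Every gap that occurs is at least $\Delta(x^K,u)\ge0$, so

$$2t_{\min}(K-\hat k+1)\,\Delta(x^K,u)\le\|x^{\hat k}-u\|^2+2t^*|\theta_K|.$$

By Lemma 4.1, $|\theta_K|\le F_j(x^K)-F_j(x^{K+1})\le F_j(x^{\hat k})-F_j(u)$. This gives both the bound and its order. □

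## 6. Linear convergence in the strongly convex case

**Theorem 6.1** ([1, Theorem 6.2]). *Suppose that Assumptions 1 and 3 hold and that each $G_j$ is strongly convex with modulus $\mu_j>0$. Put $\mu=\min_j\mu_j$ and $r=\sqrt{1-\mu t_{\min}}$. Then $r\in(0,1)$, the limit $x^*$ of $\{x^k\}$ is Pareto optimal, and*

$$\|x^{k+1}-x^*\|\le r\|x^k-x^*\|\qquad\text{for all }k\ge\hat k. \tag{6.1}$$

*Moreover, if $\hat k$ is chosen large enough, then*

$$\|x^k-x^*\|\le r^k\|x^0-x^*\|\qquad\text{for all }k\ge\hat k. \tag{6.2}$$

*Proof.* Since $\mu\le L$, we have $0<\mu t_{\min}\le c_1<1$, so $r\in(0,1)$. By (5.2), every $u\in\operatorname{dom}F$ other than $x^*$ has $F_j(u)>F_j(x^*)$ for some $j$. Thus $x^*$ is Pareto optimal. Taking $u=x^*\in T$ in (5.1) gives

$$\|x^{k+1}-x^*\|^2\le(1-\mu t_k)\|x^k-x^*\|^2,$$

which proves (6.1).

For $k>\hat k$ we have $1-\mu t_k\le1-\mu t_{\hat k+1}<r^2$. Therefore $\|x^k-x^*\|=o(r^k)$, and (6.2) follows if $x^0\ne x^*$. If $x^0=x^*$, then $x^0$ is stationary by Theorem 4.2(iii), and convexity of the $H_j$ gives

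$$\varphi_{x^0,t}(u)\ge\max_jF_j'(x^0;u-x^0)\ge0=\varphi_{x^0,t}(x^0)$$

for all $u$ and all $t>0$. The sequence is then constant, and (6.2) is trivial. □

**Remark 6.2.** Enlarging $\hat k$ preserves (3.1), so one index serves for all three theorems. The enlargement in (6.2) is not mentioned in [1], but it can be necessary. In the example of Remark 4.3, take $E\le\ln(c_0/c_1)$. Then $t_1=c_1$ and $t_k\le c_0$ for all $k\ge1$, so $\hat k=1$ satisfies (3.1). However, $|x^1-x^*|=2>r|x^0-x^*|$.

## 7. Conclusions

The convergence theory of AMPG1 and AMPG2 rests on two facts. The stepsize is reduced only finitely often, and for Quacavex smooth terms each later iteration satisfies the descent inequality (4.1). Comparing the optimal value of the subproblem with its value at an arbitrary point then gives stationarity of cluster points. Adding the quadratic growth of the subproblem gives the convex and strongly convex theorems. As in [1], the rates start from the index $\hat k$: the proof of Lemma 3.1 bounds the number of reductions, but not the time of the last one.
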